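# Optimal order and resolution of blind identification by WHItened cumulant Matching (WHIM)

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixture of $P$ independent sources can be identified from its cumulants of order $2q$, even when the number $N$ of sensors is smaller than $P$. We determine which order is needed to compete with arbitrary estimators, and what is lost at lower orders. The sizes $N,P,q$ are fixed. The source laws are unknown, with bounded moments and with $2q$-th order cumulants of one sign, bounded away from zero. The noise is circular Gaussian, and the signal to noise ratio is bounded below.

First, a least squares fit of the whitened cumulants of order $2P$ is minimax optimal among all estimators, up to a constant factor in the number of snapshots and a change of the constant defining the source class. This holds uniformly over compact prior sets of mixing matrices, metric losses and noise covariances. No method based on moments of lower order has this property.

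Second, consider a narrow cluster of sources with spacing $\delta$ on a nondegenerate one-parameter array manifold, with noise amplitude $\delta^P\le\sigma\le1$. For each $q\ge2$ with $P\le q(N-1)$, we find the minimax number of snapshots needed by methods of order $2q$, up to constants. At a fixed large sample size their resolution limit is of order $\sigma^{1/\lceil P/q\rceil}$, and it is reached without calibration.

*Key words:* Blind identification, Underdetermined mixture, High Order Statistics, Virtual array, Super-resolution, Minimax estimation.

## 1 Introduction

Blind identification consists of estimating the steering vectors of independent sources from the outputs of an uncalibrated array. Cumulants are well suited to this task. They ignore Gaussian noise, and those of order $2q$ behave like the covariance of a virtual array that grows with $q$ [8].

The choice of $q$ is less well understood. Albera, Ferréol, Comon and Chevalier [1] built the BIOME family of methods, one for each even order. They argued from simulations that the finer resolution of a larger virtual array can outweigh the larger variance of the sample cumulants. Their argument raises two questions that do not depend on a particular algorithm.

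**Problem 1** *Is there an order at which cumulants are as good as the whole sample, however ill conditioned the mixture? If so, what is the smallest such order?*

**Problem 2** *How many snapshots are needed to resolve $P$ closely spaced sources from statistics of order $2q$?*

*Bibliographical survey*

Much of the work on underdetermined mixtures concerns the number of identifiable sources [1] [8] [10]. Cumulant matching for direction finding was studied by Porat and Friedlander [19]. The performance of particular cumulant methods, for large samples or small modelling errors, is analysed in [7] [9] [19]. Goyal, Vempala and Xiao [14] give finite sample guarantees that depend polynomially on a condition number. Auddy and Yuan [3] obtain minimax rates for large square mixtures. Xiao et al. [22] characterize the sample size needed to find a common rotation of equally spaced columns with a known source law. To our knowledge, neither problem above has been answered.

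For closely spaced sources, Cramér–Rao bounds are given in [16], and bounds for covariance-based subspace methods in [18]. The exponent $2P-1$ that appears below is known from deterministic super-resolution [5] and from finite mixture estimation [15] [21]. In optics, cumulants of independently fluctuating emitters are used to sharpen images [11]. What is new here is the joint dependence on the spacing, the noise level and the order.

Our proofs use three earlier ideas. Anderson et al. [2] linked Gaussian mixtures to mixtures of Poisson sources. Doss, Wu, Yang and Zhou [13], following [21], showed that finitely many moment tensors control the Hellinger distance between finite Gaussian location mixtures. Comparing estimators through a hardest pair of models is the method of Donoho and Liu [12].

*Contribution*

We study the least squares fit of $P$ rank one terms to the cumulants of the whitened data, which we call $2q$-WHIM. All results are stated under the assumptions of section 2, for fixed $N,P,q$, in the worst case over the unknown source laws.

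Theorem 1 and corollary 1 answer problem 1: the order is $2P$. Suppose that some estimator reaches a given accuracy on a given set of mixing matrices, for a source class with a larger constant. Then $2P$-WHIM reaches twice that error with a constant multiple of the snapshots. No separation or rank condition is needed. Moments of order at most $2P-1$ can lose an unbounded factor.

Theorem 2 answers problem 2. Take a cluster of small spacing $\delta$ on a nondegenerate curve of steering vectors. Let the noise amplitude satisfy $\delta^P\le\sigma\le1$, and let $q\ge2$ and $P\le q(N-1)$. To reach an error $\rho\delta$, with $\rho$ small, methods of order $2q$ need

$$K\asymp\rho^{-2}\prod_{i=1}^{2q}\max\left(1,\frac{\sigma}{\delta^{j_i}}\right)^2\tag{1}$$

snapshots, where the integers $j_i\ge0$ sum to $2P-1$ and are as equal as possible. The lower bound allows a calibrated array and known white noise. The upper bound is reached blindly, in unknown colored noise. Theorem 3 shows that for $q=P$ it is also reached by a closed form algorithm.

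Vectors and matrices are written in bold. The superscripts $\mathsf T$, $\mathsf H$ and $*$ stand for the transpose, the conjugate transpose and the conjugate. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

## 2 Assumptions and problem formulation

Let $N,P\ge2$. We observe $K$ independent copies, called snapshots, of

$$\mathbf x=\mathbf A\mathbf s+\boldsymbol\nu\in\mathbb C^N,\tag{2}$$

where the columns $\mathbf a_1,\dots,\mathbf a_P$ of $\mathbf A$ have unit norm. Fix $q\ge2$ and $M\ge1$. Let $\kappa_p$ be the joint cumulant of $q$ copies of $s_p$ and $q$ copies of $s_p^*$. We assume:

- (**A1**) The sources are independent and centered, with $\mathsf E|s_p|^2\ge1/M$, $\mathsf E|s_p|^{4q}\le M$ and $|\kappa_p|\ge1/M$.
- (**A2**) The $\kappa_p$ have a common sign, as in [1].
- (**A3**) The noise is centered circular Gaussian and independent of the sources. Its covariance satisfies $0\prec\boldsymbol\Sigma\preceq\mathbf I$.

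We denote by $\mathcal S(q,M)$ the class of source laws satisfying (**A1**) and (**A2**). An estimator $\widehat{\mathbf A}$, possibly randomized, has *accuracy $r$* for a loss $D$ on a family of models if $D(\widehat{\mathbf A},\mathbf A)\le r$ with probability at least $0.9$ in every model of the family.

The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may change from line to line. They depend only on $N,P,q,M$. In section 6 and its proofs they may also depend on the fixed curve and the number $\tau$ introduced there.

## 3 Statistics of $2q$-th order

### *3.1 Definition*

For $\mathbf b\in\mathbb C^N$, put $[\mathbf b]_k=\mathbf b^{\otimes k}(\mathbf b^{\otimes k})^{\mathsf H}$, with $[\mathbf b]_0=1$. Arrange the cumulants with $q$ plain and $q$ conjugated arguments in an $N^q\times N^q$ matrix. By multilinearity, for any fixed matrix $\mathbf W$, the cumulant matrix of $\mathbf W\mathbf x$ is $\sum_p\kappa_p[\mathbf W\mathbf a_p]_q$. The other arrangements in [1] permute its entries, so they give the same least squares criterion.

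### *3.2 Statistical estimation*

Let $\mathbf R=\mathsf E\,\mathbf x\mathbf x^{\mathsf H}$, let $\widehat{\mathbf R}$ be its sample version, and put $\widehat{\mathbf W}=\widehat{\mathbf R}^{-1/2}$. Let $\widehat{\mathbf C}$ be the cumulant matrix of the empirical law of the whitened snapshots $\widehat{\mathbf W}\mathbf x$. Whitening serves only as a weighting here. It need not make the columns orthogonal.

**Proposition 1** *Assume (**A1**), (**A3**) and $K\ge C$. With probability at least $0.95$,*

$$\tfrac12\mathbf I\preceq\widehat{\mathbf W}\mathbf R\widehat{\mathbf W}^{\mathsf H}\preceq2\mathbf I,\qquad\Big\|\widehat{\mathbf C}-\sum_p\kappa_p[\widehat{\mathbf W}\mathbf a_p]_q\Big\|\le\varepsilon:=CK^{-1/2}.\tag{3}$$

*On this event, $|\widehat{\mathbf W}\mathbf a_p|\le C$ for all $p$, and $|\widehat{\mathbf W}\mathbf a|\ge c$ for every unit vector $\mathbf a$.*

*Proof.* Put $\mathbf z=\mathbf R^{-1/2}\mathbf x$. Since $\mathbf R\succeq\mathbf a_p\mathbf a_p^{\mathsf H}/M$ and $\mathbf R\succeq\boldsymbol\Sigma$, we have $|\mathbf R^{-1/2}\mathbf a_p|^2\le M$ and $\mathsf E|\mathbf z|^{4q}\le C$. By Chebyshev's inequality, with probability at least $0.95$, all sample moments of $\mathbf z$ of order at most $2q$ have error $O(K^{-1/2})$. The same follows for the cumulants, which are polynomials in the moments.

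Now $\widehat{\mathbf W}\mathbf x=\mathbf U\mathbf z$ with $\mathbf U=\widehat{\mathbf W}\mathbf R^{1/2}$, and $\mathbf U^{\mathsf H}\mathbf U$ is the inverse of the sample covariance of $\mathbf z$. Multilinearity gives (3). The last two bounds follow from $|\mathbf R^{-1/2}\mathbf a_p|^2\le M$ and $\mathbf R\preceq C\mathbf I$. ∎

### *3.3 Redundancy of the higher orders*

For a real measure $\mu$ with weights $\lambda_i$ at finitely many points $\mathbf b_i$, put $\mathbf T_k(\mu)=\sum_i\lambda_i[\mathbf b_i]_k$.

**Proposition 2** *There is $L=L(N,q)$ such that every real signed measure $\mu$ carried by at most $2q$ unit vectors satisfies*

$$\|\mathbf T_k(\mu)\|\le L^{k+1}\|\mathbf T_q(\mu)\|\qquad\text{for all }k\ge0.\tag{4}$$

The proof is in appendix A. The points may be arbitrarily close and the weights arbitrarily large. The usual moment comparison [13] [21], applied to the matrices $\mathbf b_i\mathbf b_i^{\mathsf H}$, would put $\mathbf T_{2q-1}$ on the right of (4). Hermitian symmetry lowers this index to $q$, which is what makes theorem 1 sharp.

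### *3.4 Poisson sources*

Let $Z(\lambda)$ be the sum of a circular Gaussian variable of variance $\lambda$ and of a Poisson($\lambda$) number of uniform unit phasors, all independent. Its cumulant with $j$ plain and $k$ conjugated arguments is $0$ if $j\ne k$, is $2\lambda$ if $j=k=1$, and is $\lambda$ if $j=k\ge2$.

For a positive measure $\mu$ as above, let $Q(\mu,\boldsymbol\Gamma)$ be the law of $\sum_i\mathbf b_iZ_i(\lambda_i)$ plus circular Gaussian noise of covariance $\boldsymbol\Gamma$, all terms being independent. The Hellinger distance is defined by $d_H^2=\int(\sqrt f-\sqrt{f'})^2$. It controls the total variation distance between samples:

$$d_{TV}(Q^{\otimes K},Q'^{\otimes K})\le\sqrt K\,d_H(Q,Q').\tag{5}$$

**Proposition 3** *Let $\mu,\mu'$ be positive, with masses in $[1/L,L]$ and atoms of norm at most $L$. Suppose that $\mathbf T_1(\mu)+\boldsymbol\Gamma\succeq\mathbf I/L$ and that $\|\mathbf T_k(\mu-\mu')\|\le\epsilon L^{k+1}$ for all $k\ge0$. Then*

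$$d_H\big(Q(\mu,\boldsymbol\Gamma),Q(\mu',\boldsymbol\Gamma)\big)\le C(N,L)\,\epsilon .$$

The proof is in appendix B.

## 4 The $2q$-WHIM method

### *4.1 The criterion*

Prior knowledge is described by a compact set $\mathcal A$ of matrices with unit columns, which contains $\mathbf A$. The method returns a global minimizer $\mathbf A'$ of

$$\Big\|\widehat{\mathbf C}-\sum_p\kappa'_p[\widehat{\mathbf W}\mathbf a'_p]_q\Big\|\tag{6}$$

over $\mathbf A'\in\mathcal A$ and over real numbers $\kappa'_p$ of a common sign with $|\kappa'_p|\ge1/M$. A minimizer exists, because the trace of the sum controls the weights. The method is called *blind* when $\mathcal A$ consists of all matrices with unit columns.

The true parameters are feasible, so on the event (3) the true and fitted sums differ by at most $2\varepsilon$. The trace of the true sum has modulus at least $c$. For $K\ge C$ the two families of weights therefore have the same sign, and

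$$\Big\|\sum_p|\kappa_p|[\widehat{\mathbf W}\mathbf a_p]_q-\sum_p|\kappa'_p|[\widehat{\mathbf W}\mathbf a'_p]_q\Big\|\le2\varepsilon.\tag{7}$$

### *4.2 An algebraic variant*

The size of problem (6) does not depend on $K$, but the problem is not convex. The following variant uses only matrix factorizations. It applies a classical matrix pencil [17] [14] to row blocks, as BIOME does, after whitening.

**Step1** Compute $\widehat{\mathbf W}$ and $\widehat{\mathbf C}$. Cut $\widehat{\mathbf C}$ into $N$ blocks $\widehat{\mathbf C}_n$ of $N^{q-1}$ consecutive rows.

**Step2** Draw $\mathbf w,\mathbf w'$ independently and uniformly on the unit sphere of $\mathbb C^N$.

**Step3** Compute the rank $P$ truncated singular value decomposition $\mathbf U\mathbf S\mathbf V^{\mathsf H}$ of $\sum_nw_n\widehat{\mathbf C}_n$. Put $\boldsymbol\Theta_n=\mathbf S^{-1}\mathbf U^{\mathsf H}\widehat{\mathbf C}_n\mathbf V$.

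**Step4** Compute an eigenvector matrix $\mathbf X$ of $\sum_nw'_n\boldsymbol\Theta_n$.

**Step5** Let $\widehat{\mathbf y}_p$ have entries $(\mathbf X^{-1}\boldsymbol\Theta_n\mathbf X)_{pp}$, $1\le n\le N$. Return the vectors $\widehat{\mathbf W}^{-1}\widehat{\mathbf y}_p$, normalized.

## 5 Optimality of the order $2P$

**Theorem 1** *Let $q\ge P$. There are $M'$ and $C$, depending only on $N,P,q,M$, with the following property. Take any compact prior set $\mathcal A$, any noise covariance $\boldsymbol\Sigma$ satisfying (**A3**), and any continuous pseudo-metric $D$ on a set containing $\mathcal A$.*

*Suppose that some estimator, which may know $\boldsymbol\Sigma$, has accuracy $r$ on $\mathcal A\times\mathcal S(q,M')$ from $K$ snapshots. Then $2q$-WHIM has accuracy $2r$ on $\mathcal A\times\mathcal S(q,M)$ from any number $K'\ge CK$ of snapshots.*

*Proof.* We turn the true and the fitted matrices into two models that the competing estimator cannot distinguish.

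Run WHIM on $K'$ snapshots and fix an outcome in the event (3). From now on $\widehat{\mathbf W}$, $\mathbf A'$ and the $\kappa'_p$ are deterministic, and $\varepsilon=O(K'^{-1/2})$. Put

$$\mathbf b_p=\frac{\widehat{\mathbf W}\mathbf a_p}{|\widehat{\mathbf W}\mathbf a_p|},\qquad\lambda_p=|\kappa_p|\,|\widehat{\mathbf W}\mathbf a_p|^{2q}.$$

Define $\mathbf b'_p,\lambda'_p$ in the same way from the fit, and let $\mu,\mu'$ be the corresponding measures. By (7), $\|\mathbf T_q(\mu-\mu')\|\le2\varepsilon$.

Proposition 1 shows that $\lambda_p$ and $|\widehat{\mathbf W}\mathbf a_p|$ lie in $[c,C]$, and that $\lambda'_p$ and $|\widehat{\mathbf W}\mathbf a'_p|$ are at least $c$. Taking traces in (7) gives $\sum_p\lambda'_p\le C$. Hence $|\widehat{\mathbf W}\mathbf a'_p|^{2q}\le M\lambda'_p\le C$ as well.

Now consider the two auxiliary models

$$\sum_p\mathbf a_p\frac{Z_p(\lambda_p)}{|\widehat{\mathbf W}\mathbf a_p|}+\boldsymbol\nu\qquad\text{and}\qquad\sum_p\mathbf a'_p\frac{Z_p(\lambda'_p)}{|\widehat{\mathbf W}\mathbf a'_p|}+\boldsymbol\nu,\tag{8}$$

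both with noise covariance $\boldsymbol\Sigma$. By the preceding bounds, their sources belong to $\mathcal S(q,M')$ for some $M'=M'(N,P,q,M)$. The invertible map $\widehat{\mathbf W}$ sends their laws to $Q(\mu,\boldsymbol\Gamma)$ and $Q(\mu',\boldsymbol\Gamma)$, where $\boldsymbol\Gamma=\widehat{\mathbf W}\boldsymbol\Sigma\widehat{\mathbf W}^{\mathsf H}$. Moreover,

$$\mathbf T_1(\mu)+\boldsymbol\Gamma\succeq c\,\widehat{\mathbf W}\mathbf R\widehat{\mathbf W}^{\mathsf H}\succeq\tfrac c2\mathbf I.$$

The measure $\mu-\mu'$ has at most $2P\le2q$ atoms. By propositions 2 and 3, the laws (8) are at Hellinger distance $O(\varepsilon)$. By (5), samples of size $K$ from them are at total variation distance $O(\sqrt{K/K'})$. This is at most $1/2$ when $K'\ge CK$.

Let $\widetilde{\mathbf A}$ be the competing estimator. Under the second model, the event $D(\widetilde{\mathbf A},\mathbf A')\le r$ has probability at least $0.9$, and the event $D(\widetilde{\mathbf A},\mathbf A)\le r$ has probability at least $0.9-0.5$. These events intersect, so $D(\mathbf A,\mathbf A')\le2r$. This holds for every outcome in the event (3). ∎

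**Remark 1** *WHIM uses neither $D$ nor $r$ nor $\boldsymbol\Sigma$. The set $\mathcal A$ may describe full, partial or absent calibration, with any number of angular or polarization parameters. The columns may cluster at several scales or coincide.*

**Remark 2** *The competitor must work on $\mathcal S(q,M')$, or at least on the Poisson sources in that class. The theorem does not apply to methods built for one known constellation. Assumption (**A2**) cannot simply be dropped, since two equal columns with opposite cumulants vanish from the cumulant matrix.*

## 6 Resolution

### *6.1 The cluster model*

Fix $\tau\ge P+1$, let $0<\sigma\le1$, and add two assumptions.

- (**A4**) $\mathbf a(\theta)$ is a smooth curve of unit vectors near $\theta=0$, and $\mathbf a(0),\mathbf a^{(1)}(0),\dots,\mathbf a^{(N-1)}(0)$ are linearly independent.
- (**A5**) $\mathbf a_p=\mathbf a(\delta t_p)$, where $|t_p|\le\tau$ and $|t_p-t_r|\ge1$ for $p\ne r$. Also $\boldsymbol\Sigma\preceq\sigma^2\mathbf I$.

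Every linear array of identical sensors at distinct positions satisfies (**A4**), with $\theta$ the offset in direction cosine. Indeed, the derivatives form a Vandermonde matrix up to row scaling. The loss is

$$D(\mathbf A,\mathbf A')=\min_\pi\max_p\ \sin\angle(\mathbf a_p,\mathbf a'_{\pi(p)}),$$

where $\pi$ runs over permutations and the angle is taken between complex lines.

For integers $j\ge0$, put $\eta_j=\min(1,\delta^j/\sigma)$. Define

$$G(m,r)=\max_{j_1+\dots+j_r=m}\ \prod_{i=1}^r\eta_{j_i},\qquad g_q=G(2P-1,2q).\tag{9}$$

Since $\log\eta_j$ is concave in $j$, the maximum is reached when the $j_i$ differ by at most one. We call such indices *balanced*. The function $G$ is nonincreasing in $m$ and nondecreasing in $r$. In particular, $g_q=g_P=\eta_1^{2P-1}$ for $q\ge P$.

The proofs use the following coordinates, indexed by $0\le j<N$. Let $\mathbf J$ have columns $\mathbf a^{(j)}(0)/j!$, and put

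$$\mathbf u(t)=\mathrm{Diag}(\delta^{-j})\,\mathbf J^{-1}\mathbf a(\delta t),\qquad\mathbf W=\mathrm{Diag}(\eta_j\delta^{-j})\,\mathbf J^{-1}.$$

Taylor's formula and the bound $\|\mathbf W\|\le C/\sigma$ give, for $|t|\le\tau$,

$$u_j(t)=t^j+O(\delta),\qquad\mathbf W\mathbf a(\delta t)=\big(\eta_ju_j(t)\big)_j,\qquad\mathbf W\mathbf R\mathbf W^{\mathsf H}\preceq C\mathbf I.\tag{10}$$

### *6.2 The resolution law*

**Theorem 2** *Under (**A4**) and (**A5**), there are $c,C,\delta_0,\rho_0>0$ such that the following holds for $0<\delta\le\delta_0$, $\delta^P\le\sigma\le1$ and $0<\rho\le\rho_0$.*

*(i) Let $q\ge2$ and $P\le q(N-1)$, and assume (**A1**)–(**A3**). If $K\ge C\rho^{-2}g_q^{-2}$, then blind $2q$-WHIM has accuracy $\rho\delta$.*

*(ii) Let $q\ge1$ and $K\le c\rho^{-2}g_q^{-2}$. Every estimator that uses the data only through the sample moments of order at most $2q+1$ has error greater than $\rho\delta$, with probability at least $1/4$, on some cluster.*

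*(iii) If $K\le c\rho^{-2}g_P^{-2}$, the conclusion of (ii) holds for every estimator.*

*In (ii) and (iii), the estimator may know the curve, $\delta$ and $\boldsymbol\Sigma=\sigma^2\mathbf I$. The sources can be taken of the form $Z(\lambda_p)$, with $\lambda_p$ in a compact subinterval of $(0,\infty)$ depending only on $P$. They satisfy (**A1**) and (**A2**) at any given order once $M$ is large enough.*

Part (i) is proved in appendix C, and parts (ii) and (iii) in appendix D. Together they give (1).

The formula has a simple informal reading. Locating one source takes $2P-1$ nulls: two on each of the other sources, and one on the source itself. A beam with $j$ nulls in the cluster passes the signals at amplitude $\delta^j$, against noise of amplitude $\sigma$. A cumulant of order $2q$ can share the nulls among $2q$ beams.

Two regimes are worth recording. With $n=\lceil P/q\rceil$, we have $\eta_n^{2q}\le g_q\le\eta_n$. For fixed $\rho$ and fixed large $K$, the smallest resolvable spacing is therefore of order $\sigma^{1/n}$. If instead $\delta\le\sigma$, then

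$$K\asymp\rho^{-2}\,\sigma^{2\min(2q,\,2P-1)}\,\delta^{-(4P-2)}.$$

In this regime each step from $q$ to $q+1<P$ divides $K$, up to constants, by the square of the signal to noise ratio $\sigma^{-2}$.

Table 1
Orders of magnitude for $P=6$ sources, $N=4$ sensors and fixed $\rho$

| Statistics used | Smallest spacing at fixed large $K$ | Snapshots when $\delta\le\sigma$ |
|---|---|---|
| order 2 (lower bounds only) | $\sigma^{1/6}$ | $\sigma^4\delta^{-22}$ |
| order 4 | $\sigma^{1/3}$ | $\sigma^8\delta^{-22}$ |
| order 6 | $\sigma^{1/2}$ | $\sigma^{12}\delta^{-22}$ |
| order 8 | $\sigma^{1/2}$ | $\sigma^{16}\delta^{-22}$ |
| order 10 | $\sigma^{1/2}$ | $\sigma^{20}\delta^{-22}$ |
| order 12, or the whole sample | $\sigma$ | $\sigma^{22}\delta^{-22}$ |

For $P=2$, all orders from 4 onward have the same rate. The advantage of order 6 reported for two sources in [1, section 6.2.2] thus does not reflect a better minimax rate. Such a gain first appears with three sources.

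**Corollary 1** *Let $N,P\ge2$, $q=P$, and let $M$ be large enough. Theorem 1 becomes false if WHIM is replaced by any estimator based on the sample moments of order at most $2P-1$.*

*Proof.* Let $\mathcal A$ be the set of clusters (**A5**) of a linear array, and take $\sigma=\delta$ and $\boldsymbol\Sigma=\sigma^2\mathbf I$. Then $g_P=1$ and $g_{P-1}=\delta$. Given $M'$, fix a small $\rho$. By (i), accuracy $\rho\delta$ is reached on $\mathcal S(P,M')$ with $K$ independent of $\delta$. By (ii) at the order $2(P-1)$, the restricted estimator needs more than $c\delta^{-2}$ snapshots for accuracy $2\rho\delta$. Let $\delta\to0$. ∎

### *6.3 Reaching the limit in closed form*

**Theorem 3** *Let $q=P$, and assume only (**A1**) and (**A3**). Suppose that*

$$\Delta=\min_{p\ne r}\sin\angle(\mathbf R^{-1/2}\mathbf a_p,\mathbf R^{-1/2}\mathbf a_r)>0$$

*and that $K\ge C\Delta^{-(4P-2)}$. With probability at least $0.9$, the outputs $\widehat{\mathbf a}_p$ of section 4.2, suitably ordered and scaled, satisfy*

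$$|\mathbf R^{-1/2}(\widehat{\mathbf a}_p-\mathbf a_p)|\le CK^{-1/2}\Delta^{-(2P-2)}.\tag{11}$$

*In particular, this algorithm satisfies theorem 2(i) for $q=P$, without (**A2**).*

The proof is in appendix E.

## 7 Conclusion

Under (**A1**)–(**A3**), whitened cumulants of order $2P$ are as good as the whole sample in the minimax sense of theorem 1, and lower orders are not. For a cluster on a curve, the gain from each increase of the order is given by (1). This turns the resolution argument of [1] into a law with matching bounds. In the range covered by theorem 2, calibration improves only the constants.

Several constants come from compactness arguments, so their growth with $N$ and $P$ remains open. So do the case of a vanishing signal to noise ratio, and the existence of a closed form algorithm with the full guarantee of theorem 1.

## A Proof of proposition 2

Let $\mu$ have weights $\lambda_i$ at the unit vectors $\mathbf b_1,\dots,\mathbf b_{2q}$. Zero weights are allowed.

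*Reduction to $k<2q$.* An entry of $[\mathbf b]_k$ is a product of $k$ entries of $\mathbf b\mathbf b^{\mathsf H}$. For any such entries $\xi_1,\dots,\xi_{2q}$, the function $\prod_i(\xi_i-\xi_i(\mathbf b_i))$ vanishes on all the atoms, and $|\xi_i(\mathbf b_i)|\le1$. Let $e_k$ be the largest modulus of an entry of $\mathbf T_k(\mu)$. Expanding the product shows that $e_k\le4^q\max_{j<k}e_j$ for $k\ge2q$. Since $\|\mathbf T_k\|\le N^ke_k$, it suffices to treat $k<2q$.

*Reduction to a chart.* A random choice shows that some unit vector has inner product of modulus at least $c(N,q)$ with every $\mathbf b_i$. After a unitary change of basis, $\mathbf b_i$ is therefore proportional to $(1,\mathbf z_i)$, with $\mathbf z_i$ in a fixed ball of $\mathbb C^{N-1}$. Let $\tilde\mu$ give weight $\lambda_i(1+|\mathbf z_i|^2)^{-q}$ to $\mathbf z_i$. The entries of $\mathbf T_q(\mu)$ are the moments

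$$m_{\alpha\beta}=\int\mathbf z^\alpha(\mathbf z^*)^\beta\,d\tilde\mu,\qquad|\alpha|,|\beta|\le q.$$

The entries of $\mathbf T_k(\mu)$ are integrals of fixed smooth functions against $\tilde\mu$.

A smooth function $f$ agrees, at any $m$ points of the ball, with a polynomial of degree less than $m$ whose coefficients are $O(\|f\|_{C^{m-1}})$. To see this, use real coordinates $\xi_j$ and the integral Taylor formula to write $f=f(\mathbf z_1)+\sum_j(\xi_j-\xi_j(\mathbf z_1))f_j$. Then interpolate each $f_j$ at the other $m-1$ points, by induction. It is thus enough to prove

$$\max_{|\alpha|+|\beta|<2q}|m_{\alpha\beta}|\le C\max_{|\alpha|,|\beta|\le q}|m_{\alpha\beta}|.\tag{A.1}$$

*A limit functional.* Suppose that (A.1) fails. Take a sequence of measures for which the left side equals $1$ and the maximum on the right tends to $0$. By interpolation, each moment stays bounded. Along a subsequence, the atoms and all the moments converge. The limit is a nonzero linear functional $\mathcal L$ on $\mathbb C[\mathbf z,\mathbf z^*]$ with three properties:

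- it is real, that is, $\mathcal L(f^*)=\mathcal L(f)^*$;
- it vanishes on polynomials of bidegree at most $(q,q)$;
- the bilinear form $(f,g)\mapsto\mathcal L(fg)$ has rank at most $2q$.

For any polynomial $g$ and any coordinates $\xi_i$, the polynomial $g\prod_{i=1}^{2q}(\xi_i-\xi_i(\mathbf z_i))$ has integral zero. Passing to the limit, $\mathcal L$ vanishes on the product of the $2q$ maximal ideals of the limit points. By the Chinese remainder theorem,

$$\mathcal L(f)=\sum_{i=1}^s\big(F_i(\partial_{\mathbf z},\partial_{\mathbf z^*})f\big)(\boldsymbol\zeta_i),\tag{A.2}$$

with distinct points $\boldsymbol\zeta_i$ and nonzero polynomials $F_i$, of degrees $d_i$. This representation is unique, so each term is a real functional.

By the same theorem, the rank of the bilinear form is the sum of the ranks $r_i$ of the individual terms. By Leibniz's rule, $r_i$ is the dimension of the span of $F_i$ and all its partial derivatives. This is at least the corresponding dimension for the leading homogeneous part of $F_i$. In particular $r_i\ge d_i+1$, and

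$$\sum_i(d_i+1)\le\sum_ir_i\le2q.\tag{A.3}$$

*A monomial of small bidegree.* Let $F$ be the leading part of $F_1$, and put $d=d_1\le2q-1$. We claim that $F$ contains a monomial with exponents $(\alpha,\beta)$ such that $|\alpha|,|\beta|\le q$. This is clear if $d\le q$, so assume $d>q$.

If the derivatives of order $j$ of $F$ spanned at least two dimensions for every $1\le j<d$, we would have $r_1\ge2d>2q$. So, for some such $j$, they are all multiples of one form $E$.

Take a nonzero derivative of $F$ of order $j-1$. Its first derivatives are proportional, so it depends on a single linear form $\ell$. Hence $E$ is a multiple of $\ell^{d-j}$. Now differentiate $F$ in a direction annihilated by $\ell$. The result is a form of degree $d-1\ge j$ whose derivatives of order $j$ all vanish, so it is zero. Therefore $F$ is a multiple of $\ell^d$.

Reality means that the coefficients of $F$ at $(\alpha,\beta)$ and at $(\beta,\alpha)$ are conjugate. So $\ell$ involves both groups of variables, and every bidegree of total degree $d$ occurs in $F$. The bidegree $(q,d-q)$ proves the claim.

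*Contradiction.* For $i\ge2$, choose a complex affine function $\ell_i$ of $\mathbf z$ with $\ell_i(\boldsymbol\zeta_i)=0$ and $\ell_i(\boldsymbol\zeta_1)=1$. Put

$$f=(\mathbf z-\boldsymbol\zeta_1)^\alpha(\mathbf z^*-\boldsymbol\zeta_1^*)^\beta\prod_{i\ge2}\ell_i^{\,a_i}(\ell_i^*)^{b_i},\qquad a_i+b_i=d_i+1.$$

By (A.3), its total degree is less than $2q$. We can therefore choose the $a_i,b_i$ so that its bidegree is at most $(q,q)$, and then $\mathcal L(f)=0$. But in (A.2) the terms with $i\ge2$ vanish, while the first term is $\alpha!\,\beta!$ times a nonzero coefficient of $F$. This contradiction proves (A.1). ∎

## B Proof of proposition 3

We may assume that $\epsilon$ is small. We use the facts that $d_H$ is a metric, that it does not increase under a Markov kernel, and that $d_H^2$ is jointly convex.

Let $\lambda$ be the mass of $\mu$. Let $\pi$ be the law of $e^{\mathrm i\phi}\mathbf b$, where $\mathbf b$ has law $\mu/\lambda$ and $\phi$ is an independent uniform phase. With $\mathbf V=\mathbf T_1(\mu)+\boldsymbol\Gamma$, and $\mathcal N(\mathbf V)$ the circular Gaussian law of covariance $\mathbf V$,

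$$Q(\mu,\boldsymbol\Gamma)=\mathcal N(\mathbf V)*\sum_{n\ge0}e^{-\lambda}\frac{\lambda^n}{n!}\,\pi^{*n}.$$

The same formula holds with primes.

Since $\mathbf V\succeq\mathbf I/L$ and $\|\mathbf V-\mathbf V'\|\le\epsilon L^2$, replacing $\mathbf V'$ by $\mathbf V$ costs $O(\epsilon)$ in Hellinger distance. Replacing $\lambda'$ by $\lambda$ costs at most $|\sqrt\lambda-\sqrt{\lambda'}|=O(\epsilon)$. Replacing the common factor $\mathcal N(\mathbf V)$ by $\gamma=\mathcal N(\mathbf I/L)$ can only increase the remaining distance. Changing one jump at a time gives

$$d_H(\gamma*\pi^{*n},\gamma*\pi'^{*n})\le n\,d_H(\gamma*\pi,\gamma*\pi').$$

The Poisson law has a bounded second moment. By convexity, it remains to prove that $d_H(\gamma*\pi,\gamma*\pi')=O(\epsilon)$.

Rescale so that $\gamma$ is standard. We still have $\|\mathbf T_k(\pi-\pi')\|\le\epsilon C^{k+1}$, where $\mathbf T_k(\pi)=\int[\mathbf b]_k\,d\pi$. The density of $\gamma*\pi$ with respect to $\gamma$ is

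$$f(\mathbf z)=\int\exp\big(2\,\mathrm{Re}\,\mathbf z^{\mathsf H}\mathbf b-|\mathbf b|^2\big)\,d\pi(\mathbf b).$$

As $\pi$ is centered and has bounded support, Jensen's inequality gives $f\ge c$. Thus $d_H^2\le C\int(f-f')^2d\gamma$. Gaussian integration, followed by averaging over the phases, gives

$$\int(f-f')^2d\gamma=\iint e^{2\,\mathrm{Re}\,\mathbf b^{\mathsf H}\tilde{\mathbf b}}\,d(\pi-\pi')(\mathbf b)\,d(\pi-\pi')(\tilde{\mathbf b})=\sum_{k\ge0}\frac{\|\mathbf T_k(\pi-\pi')\|^2}{(k!)^2}.$$

The last sum is $O(\epsilon^2)$. ∎

## C Proof of theorem 2(i)

Work on the event (3), and put $\varepsilon_*=\varepsilon/g_q$. It suffices to show that $D(\mathbf A,\mathbf A')=O(\delta\varepsilon_*)$ when $\delta$ and $\varepsilon_*$ are small.

*Approximate equations for the fitted columns.* Put

$$\mathbf u_p=\mathbf u(t_p),\qquad\mathbf v_p=|\kappa'_p|^{1/(2q)}\,\mathrm{Diag}(\delta^{-j})\,\mathbf J^{-1}\mathbf a'_p.$$

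A monomial $f=v_{j_1}\cdots v_{j_q}$ has *weight* $\sum_ij_i$, and we put $\eta(f)=\prod_i\eta_{j_i}$. By (3) and (10), $\|\mathbf W\widehat{\mathbf W}^{-1}\|\le C$. So (7) holds with $\mathbf W$ in place of $\widehat{\mathbf W}$, up to a constant. Entry by entry, for monomials $f,g$ of degree $q$, it reads

$$\Big|\sum_pf(\mathbf v_p)g(\mathbf v_p)^*-\sum_p|\kappa_p|f(\mathbf u_p)g(\mathbf u_p)^*\Big|\le\frac{C\varepsilon}{\eta(f)\eta(g)}.\tag{C.1}$$

Write $P=q(n-1)+e$ with $1\le e\le q$. Then $n=\lceil P/q\rceil$ satisfies $n\le N-1$ and $0<n<P$. Let $\mathcal M$ be the set of monomials of degree $q$ in $v_0,\dots,v_n$ that have degree at most $e$ in $v_n$. This set is stable under lowering an index. Its weights are $0,\dots,P$, and it contains the balanced monomial $S_k$ of each such weight $k$. Moreover,

$$\eta(f)\ge G(P,q)\ \ (f\in\mathcal M),\qquad\eta(S_k)\ge G(P-1,q)\ \ (k<P),\qquad G(P,q)\,G(P-1,q)=g_q.$$

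The last identity holds because all indices of $S_P$ and $S_{P-1}$ equal $n-1$ or $n$.

The square matrix $(S_k(\mathbf u_p))_{k<P,\,p}$ is a Vandermonde matrix with separated nodes, up to $O(\delta)$. So it and its inverse are bounded. By (C.1), the Gram matrix of $\mathbf V=(S_k(\mathbf v_p))_{k<P,\,p}$ is within $O(\varepsilon_*)$ of a matrix lying between $c\mathbf I$ and $C\mathbf I$. Hence $\mathbf V$ and $\mathbf V^{-1}$ are bounded too.

For each monomial $f$ of degree $q$, there are unique bounded coefficients $c_k(f)$ such that

$$f^\circ=f-\sum_{k<P}c_k(f)S_k$$

vanishes at all the $\mathbf u_p$. Apply (C.1) to the terms of $f^\circ$, with $g=S_0,\dots,S_{P-1}$, and invert $\mathbf V$. We obtain

$$|f^\circ(\mathbf v_p)|\le C\varepsilon_*\max\left(1,\frac{G(P,q)}{\eta(f)}\right).\tag{C.2}$$

For $f\in\mathcal M$, the right side is $C\varepsilon_*$.

In the next two steps we consider sequences along which $\delta,\varepsilon_*\to0$ and the $t_p$ converge. Let $\omega(t)=\sum_k\omega_kt^k$ be the monic polynomial whose roots are the $P$ distinct limit nodes. If $f$ has weight $m$, the $c_k(f)$ tend to the coefficients of the remainder of $t^m$ modulo $\omega$. For a family $(m_f)_{f\in\mathcal M}$, the limits of the equations $m_f=\sum_kc_k(f)m_{S_k}$ therefore say that

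$$m_f=\gamma_k\text{ depends only on the weight }k\text{ of }f,\qquad\sum_{k=0}^P\omega_k\gamma_k=0.\tag{C.3}$$

*Each fitted column is near a true one.* Fix $p$. By (C.2) and the bounds on $\mathbf V^{\pm1}$, the vector $(f(\mathbf v_p))_{f\in\mathcal M}$ has norm between $c$ and $C$. Any of its limits is nonzero and satisfies (C.3). It also satisfies

$$\gamma_{k-1}\gamma_{k+1}=\gamma_k^2\quad(0<k<P),\qquad\gamma_0\gamma_P=\gamma_n\gamma_{P-n}.\tag{C.4}$$

Both relations come from identities between monomials of $\mathcal M$. For the first, $S_{k+1}$ has at least two positive indices; lower one, the other, or both by one. For the second, exchange a factor $v_n$ of $S_P$ with a factor $v_0$ of $S_0$.

If one of $\gamma_1,\dots,\gamma_{P-1}$ is nonzero, then (C.4) makes all the $\gamma_k$ nonzero and the sequence geometric. Otherwise $\gamma_0\gamma_P=0$. In that case $\gamma_0=0$ would force $\gamma_P=0$ by (C.3), which is impossible, so only $\gamma_0$ is nonzero. In both cases $\gamma_k=\gamma_0t^k$ with $\gamma_0\ne0$, and (C.3) gives $\omega(t)=0$.

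By compactness, when $\delta$ and $\varepsilon_*$ are small, $|v_{p,0}|\ge c$ and $(v_{p,j}/v_{p,0})_{j\le n}$ is arbitrarily close to $(t_r^j)_{j\le n}$ for some $r$. Distinct $p$ give distinct $r$, because $\mathbf V^{-1}$ is bounded. Relabel so that $r=p$.

*The error is linear in $\varepsilon_*$.* Put $\mathbf y=\mathbf v_p/v_{p,0}$, $\mathbf y^0=\mathbf u_p/u_{p,0}$ and $\mathbf h=(y_j-y^0_j)_{j\le n}$. By (C.2),

$$f^\circ(\mathbf y)-f^\circ(\mathbf y^0)=O(\varepsilon_*)\qquad(f\in\mathcal M).$$

We claim that $|\mathbf h|=O(\varepsilon_*)$. If not, take a sequence as above with $|\mathbf h|/\varepsilon_*\to\infty$ and $\mathbf h/|\mathbf h|\to\dot{\mathbf h}$. The previous step gives $\mathbf h\to0$. Let $t$ be the limit of $t_p$. Dividing by $|\mathbf h|$, we see that the derivatives of the monomials $f\in\mathcal M$ at $(t^j)_j$, in the direction $\dot{\mathbf h}$, satisfy (C.3).

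We have $\dot h_0=0$. For $2\le j\le n$, the monomials $v_0^{q-1}v_j$ and $v_0^{q-2}v_1v_{j-1}$ lie in $\mathcal M$ and have the same weight. This gives $\dot h_j=t^{j-1}\dot h_1+t\dot h_{j-1}$, so $\dot h_j=jt^{j-1}\dot h_1$. The last equation of (C.3) then reads $\omega'(t)\dot h_1=0$. The roots of $\omega$ are simple, so $\dot{\mathbf h}=0$. This contradicts $|\dot{\mathbf h}|=1$.

*The remaining coordinates.* For $j>n$, take $f=v_0^{q-1}v_j$ in (C.2). We have

$$\eta(f)=\eta_j\ge\delta^{j-1}\eta_1\ge\delta^{j-1}G(P,q),\qquad f^\circ(\mathbf y)=y_j-y_j^0+O(|\mathbf h|).$$

Hence $|y_j-y_j^0|\le C\varepsilon_*\delta^{1-j}$. By the previous step this bound also holds for $1\le j\le n$, and $y_0=y_0^0$.

The vector $\mathbf J\,\mathrm{Diag}(\delta^j)\,\mathbf y$ is a multiple of $\mathbf a'_p$. We have shown that it lies within $O(\delta\varepsilon_*)$ of $\mathbf a_p/u_{p,0}$, where $u_{p,0}=1+O(\delta)$. Therefore $D(\mathbf A,\mathbf A')\le C\delta/(g_q\sqrt K)$. ∎

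## D Proof of theorem 2(ii) and (iii)

*Two interlaced clusters.* For $0<\beta\le1/2$, put $t_p=p$ and $t'_p=p+\beta$. Let $\Omega(t)=\prod_p(t-t_p)(t-t'_p)$, and define

$$\lambda_p=-\beta/\Omega'(t_p),\qquad\lambda'_p=\beta/\Omega'(t'_p).$$

These numbers lie in a compact subinterval of $(0,\infty)$ that depends only on $P$. For a smooth vector valued $F$, the difference $\sum_p\lambda'_pF(t'_p)-\sum_p\lambda_pF(t_p)$ is $\beta$ times the divided difference of $F$ on the $2P$ nodes. Hence

$$\Big|\sum_p\lambda'_pF(t'_p)-\sum_p\lambda_pF(t_p)\Big|\le\beta\sup_{|t|\le\tau}|F^{(2P-1)}(t)|.\tag{D.1}$$

Consider the two clusters with nodes $t_p$ and $t'_p$, sources $Z(\lambda_p)$ and $Z(\lambda'_p)$, and noise covariance $\sigma^2\mathbf I$. Since $\mathbf a(0)$ and $\mathbf a^{(1)}(0)$ are independent, their mixing matrices are at distance at least $c\beta\delta$. Take $\beta=C\rho$, so that this distance exceeds $2\rho\delta$. No estimate can then be within $\rho\delta$ of both. It suffices to show that the two laws of the available statistic are at total variation distance at most $1/2$.

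Put $\mathbf b(t)=\mathbf W\mathbf a(\delta t)$ and $\boldsymbol\Gamma=\sigma^2\mathbf W\mathbf W^{\mathsf H}$. The two laws of $\mathbf z=\mathbf W\mathbf x$ are $Q(\mu,\boldsymbol\Gamma)$ and $Q(\mu',\boldsymbol\Gamma)$, where $\mu$ has weights $\lambda_p$ at $\mathbf b(t_p)$ and $\mu'$ has weights $\lambda'_p$ at $\mathbf b(t'_p)$.

*Their cumulants.* The $j$-th entry of $\mathbf J^{-1}\mathbf a(\theta)$ vanishes to order $j$ at $0$. So $b_j^{(m)}(t)$ is $O(\eta_j)$ for $m\le j$, and $O(\eta_j\delta^{m-j})$ for $j<m\le2P-1$. In both cases it is $O(\eta_m)$. By Leibniz's rule and (9), the derivative of order $2P-1$ of $[\mathbf b(t)]_k$ has norm at most $(2k)^{2P-1}C^{2k}g_k$. Thus (D.1) gives

$$\mathbf T_0(\mu-\mu')=0,\qquad\|\mathbf T_k(\mu-\mu')\|\le\beta\,C^kg_k\quad(k\ge1).\tag{D.2}$$

*Their Gaussian parts.* For any vector $\mathbf w$,

$$\mathbf w^{\mathsf H}\big(\mathbf T_1(\mu)+\boldsymbol\Gamma\big)\mathbf w\ge c\sum_p\Big|\sum_jw_j^*\eta_ju_j(t_p)\Big|^2+c\sum_{j:\,\delta^j\le\sigma}|w_j|^2.$$

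The indices missing from the last sum have $\eta_j=1$. They also satisfy $j<P$, because $\sigma\ge\delta^P$. For these indices the vectors $(u_j(t_p))_p$ are uniformly independent, by (10). The right side is therefore at least $c|\mathbf w|^2$. So $c\mathbf I\preceq\mathbf T_1(\mu)+\boldsymbol\Gamma\preceq C\mathbf I$, and likewise for $\mu'$.

*Proof of (iii).* We have $g_k\le g_P$ for all $k$. Proposition 3, (D.2) and (5) show that the full samples satisfy

$$d_{TV}\le C\sqrt K\,\beta g_P.\tag{D.3}$$

This is at most $1/2$ when $K\le c\rho^{-2}g_P^{-2}$.

*A uniform central limit theorem.* Let $\boldsymbol\Phi(\mathbf z)\in\mathbb R^d$ list the monomials of degrees $1$ to $2q+1$ in the real coordinates of $\mathbf z$. Knowing the sample moments in (ii) is equivalent to knowing the sample mean of $\boldsymbol\Phi(\mathbf z)$. Let $\mathbf S_K$ be the centered sum of $K$ copies of $\boldsymbol\Phi(\mathbf z)$, divided by $\sqrt K$. We claim that its total variation distance to the centered Gaussian law with the same covariance is at most $e_K$, where $e_K\to0$ uniformly over all the laws above.

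These laws have uniformly bounded moments of each order. Their densities are at least $c$ on the unit ball, as one sees by keeping only the event that no jump occurs. Each is thus a mixture $\alpha U+(1-\alpha)Q_1$, where $U$ is uniform on the ball and $\alpha>0$ is fixed. The covariance $\mathbf V_U$ of $\boldsymbol\Phi$ under $U$ is nonsingular, and the covariance under the mixture is at least $\alpha\mathbf V_U$.

No nonzero linear combination of the monomials is constant, so the ranges of the differentials of $\boldsymbol\Phi$ span $\mathbb R^d$. The polynomial map $(\mathbf z_1,\dots,\mathbf z_d)\mapsto\sum_i\boldsymbol\Phi(\mathbf z_i)$ is therefore a submersion at some point, hence almost everywhere. So a sum of $d$ independent copies of $\boldsymbol\Phi$ under $U$ has a density.

We now use Prokhorov's theorem (see [4] for the multivariate form). It states that normalized sums of independent copies of a vector with finite nonsingular covariance converge to the Gaussian law in total variation, provided some convolution power has a nonzero absolutely continuous part.

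With probability tending to one, at least $\lfloor\alpha K/2\rfloor$ of the $K$ draws come from $U$. Apply the theorem to that many of them. It follows that $\mathbf S_K$ is within $o(1)$ in total variation, uniformly, of $\mathbf g+\mathbf Y_K$. Here $\mathbf g$ is centered Gaussian with covariance $\alpha\mathbf V_U/2$, and $\mathbf Y_K$ is independent of $\mathbf g$.

Take any sequence of our laws along which $K\to\infty$ and the covariances converge. By Lyapunov's theorem, $\mathbf S_K$ converges weakly to the limiting Gaussian law, and so does $\mathbf g+\mathbf Y_K$. The characteristic functions of the latter are dominated by that of $\mathbf g$. Their densities therefore converge pointwise, and Scheffé's lemma gives convergence in total variation. Since the covariances range over a compact set of nonsingular matrices, the claim follows.

*Proof of (ii).* The only nonzero cumulants of $\mathbf z$ are the entries of $2\mathbf T_1(\mu)+\boldsymbol\Gamma$ and of $\mathbf T_k(\mu)$, $k\ge2$. Moments are polynomials in these bounded quantities. The mean of $\boldsymbol\Phi$ involves only $k\le q$. By (D.2), the two means of $\boldsymbol\Phi$ differ by $O(\beta g_q)$, and the two covariances by $O(\beta)$. Comparing the Gaussian approximations, the two laws of the sample mean satisfy

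$$d_{TV}\le2e_K+C\big(\sqrt K\,\beta g_q+\beta\big).$$

Choose $K_0$ such that $e_K\le1/8$ for $K\ge K_0$. For $K_0\le K\le c\rho^{-2}g_q^{-2}$, the bound is at most $1/2$ if $c$ and $\rho_0$ are small. For $K<K_0$, (D.3) gives $d_{TV}\le C\sqrt{K_0}\,\beta$, which is at most $1/2$ after decreasing $\rho_0$. ∎

## E Proof of theorem 3

The argument is a perturbation analysis of the kind used in [6] [14], with the powers of $\Delta$ tracked. Work on the event (3). Put $\mathbf b_p=\widehat{\mathbf W}\mathbf a_p$ and $\varepsilon_1=\varepsilon\Delta^{-(2P-2)}$. The $\mathbf b_p$ have norms in $[c,C]$ and pairwise sines at least $c\Delta$. By the assumption on $K$, the ratio $\varepsilon_1/\Delta$ is as small as we wish.

Let $\mathbf B_k$ have columns $\mathbf b_p^{\otimes k}$. For $k=P-1$ and $k=P$, its smallest singular value is at least $c\Delta^{P-1}$. Indeed, fix $p$. For each $r\ne p$, take a unit vector orthogonal to $\mathbf b_r$ whose inner product with $\mathbf b_p$ is at least $c\Delta$. Form their tensor product, with an extra factor $\mathbf b_p/|\mathbf b_p|$ if $k=P$. This unit vector is orthogonal to every column but the $p$-th, and has inner product at least $c\Delta^{P-1}$ with that one. These vectors yield a left inverse of norm $O(\Delta^{1-P})$.

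With conditional probability at least $0.95$, the random vectors of Step2 satisfy

$$|\mathbf w^{\mathsf T}\mathbf b_p|\ge c,\qquad|\mathbf w'^{\mathsf T}(\mathbf y_p-\mathbf y_r)|\ge c|\mathbf y_p-\mathbf y_r|,\qquad\text{where }\mathbf y_p=\frac{\mathbf b_p}{\mathbf w^{\mathsf T}\mathbf b_p}.$$

Note that $|\mathbf y_p-\mathbf y_r|\ge c\Delta$ for $p\ne r$. Put $\boldsymbol\Lambda=\mathrm{Diag}_p(\kappa_p\mathbf w^{\mathsf T}\mathbf b_p)$ and $\mathbf Y_n=\mathrm{Diag}_p(y_{p,n})$. Then

$$\widehat{\mathbf C}_n=\mathbf B_{P-1}\boldsymbol\Lambda\mathbf Y_n\mathbf B_P^{\mathsf H}+O(\varepsilon),\qquad\sum_nw_n\mathbf Y_n=\mathbf I.$$

The $P$-th singular value of $\mathbf B_{P-1}\boldsymbol\Lambda\mathbf B_P^{\mathsf H}$ is at least $c\Delta^{2P-2}$. By Wedin's theorem [20], the ranges of $\mathbf U$ and $\mathbf V$ make angles $O(\varepsilon_1)$ with those of $\mathbf B_{P-1}$ and $\mathbf B_P$. The square matrices $\mathbf F=\mathbf U^{\mathsf H}\mathbf B_{P-1}\boldsymbol\Lambda$ and $\mathbf H=\mathbf B_P^{\mathsf H}\mathbf V$ thus have inverses of norm $O(\Delta^{1-P})$. It follows that

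$$\mathbf U^{\mathsf H}\widehat{\mathbf C}_n\mathbf V=\mathbf F\big(\mathbf Y_n+O(\varepsilon_1)\big)\mathbf H,\qquad\mathbf S=\mathbf F\big(\mathbf I+O(\varepsilon_1)\big)\mathbf H,$$

and so $\mathbf H\boldsymbol\Theta_n\mathbf H^{-1}=\mathbf Y_n+O(\varepsilon_1)$. The output is unchanged by a common similarity, so we may work with these last matrices.

By Gershgorin's theorem, the matrix of Step4 has exactly one eigenvalue within $O(\varepsilon_1)$ of each $\mathbf w'^{\mathsf T}\mathbf y_p$. Its unit eigenvector $\boldsymbol\xi$ satisfies $|\xi_r|\le C\varepsilon_1/|\mathbf y_p-\mathbf y_r|$ for $r\ne p$. So the eigenvector matrix has a bounded inverse, and $(\mathbf Y_n-y_{p,n}\mathbf I)\boldsymbol\xi=O(\varepsilon_1)$. Step5 therefore gives $\widehat{\mathbf y}_p=\mathbf y_p+O(\varepsilon_1)$, which is (11).

For a cluster, (10) shows that $\mathbf W\mathbf R^{1/2}$ is bounded. It also shows that the first two rows of $[\mathbf W\mathbf a_p,\ \mathbf W\mathbf a_r]$ have determinant of modulus at least $c\eta_1$. Hence $\Delta\ge c\eta_1$, and (11) gives

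$$|\mathbf W(\widehat{\mathbf a}_p-\mathbf a_p)|\le\varepsilon_2:=CK^{-1/2}\eta_1^{-(2P-2)}.$$

Now $\mathbf W^{-1}=\mathbf J\,\mathrm{Diag}(\max(\delta^j,\sigma))$. The coordinates $j\ge1$ contribute an error $O(\varepsilon_2\max(\delta,\sigma))=O(\varepsilon_2\delta/\eta_1)$. The coordinate $j=0$ contributes $O(\varepsilon_2)$ times $\mathbf a(0)=\mathbf a_p+O(\delta)$, which changes the angle by $O(\varepsilon_2\delta)$. The loss is thus at most $C\delta/(g_P\sqrt K)$. ∎
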